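\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bits}{\{0,1\}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\title{Streaming Lower Bounds for Higher-Order Needles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the needle problem, a $p$ fraction of a stream of $t$ random samples is replaced by copies of a secret element. Lovett and Zhang showed that detecting this in space $s$ requires $p^2st\gtrsim 1$. In many planted problems the special samples are related without being equal. For instance, they may lie on a secret line, so that two of them look random and only three reveal the plant.

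We prove a sample-space tradeoff for all such problems. Suppose that the planted samples are drawn independently from a secret distribution, and that $k$ of them are jointly within distance $t^{-Ck}$ of $k$ background samples, where $C$ is an absolute constant. Then an $\ell$-pass algorithm that detects the plant satisfies
\[
p^{k+1}(\ell s)^k\, t\ \ge\ (C\log^C t)^{-k}.
\]
For constant $k$ and $\ell$ and a domain of polynomial size, this is tight up to logarithmic factors whenever $k+1$ planted samples can be recognized with the same small error. As an application, over a sufficiently large field of size polynomial in $t$, detecting a polynomial of degree less than $k$ through $f$ of $t$ points takes space $\tilde\Theta(1+t/f^{1+1/k})$, again for constant $k$ and $\ell$. This holds both in adversarial and in random order.

The proof has two new ingredients. One is a hierarchical decomposition of a multi-pass algorithm, which specifies the samples that it remembers at each time scale. The other is a simulation of the planted model that tracks only $k-1$ planted samples along each branch of the hierarchy.
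\end{abstract}

\section{Introduction}
\label{sec:intro}

How much memory is needed to notice that a small fraction of a random stream has structure? We study this question in the following setting. Let $\mu$ be a background distribution with full support on a finite domain $\Omega$. A \emph{needle family} is a finite collection of distributions $D_\theta$ on $\Omega$, together with a prior on the secret $\theta$. A streaming algorithm with $s$ bits of space makes $\ell$ passes over $t\ge2$ samples, which come from one of two models:
\begin{itemize}
\item \textbf{Null:} the samples are drawn independently from $\mu$.
\item \textbf{Planted:} a secret $\theta$ is drawn once. Then, independently, each sample is drawn from $D_\theta$ with probability $p$ and from $\mu$ otherwise. Samples drawn from $D_\theta$ are called \emph{needles}.
\end{itemize}
The \emph{advantage} of the algorithm is the absolute difference between its acceptance probabilities in the two models.

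When $\mu$ is uniform and $D_\theta$ is a point mass at a uniform $\theta\in\Omega$, this is the \emph{needle problem} \cite{AMOP,CMVW}, the basic hard instance for frequency estimation in stochastic streams. Lovett and Zhang \cite{LZ} proved that constant advantage requires $\ell p^2st\log t=\Omega(1)$ on large domains, and Braverman et al.\ \cite{BGL} removed the logarithm. This tradeoff reflects the fact that \emph{two} needles give the plant away. Our goal is to find the tradeoff when more are needed.

\paragraph{Sample-space tradeoffs for higher-order needles.}
Let $\Omega=\Fq^2$ for a large $q$, and let the needles be uniform points on a random line. Two needles are almost uniform, while three are collinear. An algorithm can read the stream in blocks of $a\le1/p$ points and search each block for a collinear triple. A block contains three needles with probability about $(pa)^3$, so the algorithm succeeds once $p^3a^2t\approx1$. Here doubling the memory saves a factor of four in samples. The next definition isolates the parameter behind this calculation.

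\begin{definition}[Order of a needle family]
A needle family is \emph{$(k,\lambda)$-hidden} if $\E_\theta[D_\theta^{\otimes k}]$ is within statistical distance $\lambda$ of $\mu^k$. It has \emph{order $k$ with error $\lambda$} if, in addition, $\E_\theta[D_\theta^{\otimes(k+1)}]$ is at distance at least $1-\lambda$ from $\mu^{k+1}$.
\end{definition}

The classical needle has order $1$. Points on the graph of a random polynomial of degree less than $k$ over $\Fq$ have order $k$, and so do vectors in a random hyperplane of $\Fq^{k+1}$. In both cases the error is $O(k^2/q)$; see Section~\ref{sec:apps}.

For a family of order $k$, the block algorithm succeeds when $p^{k+1}a^kt\approx1$. One might hope to do better by sketching, by combining samples algebraically, or by returning to earlier samples in a second pass. Our main theorem rules this out. It assumes nothing about the family except that it is hidden.

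\begin{theorem}[Main theorem]
\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $k\ge1$. Suppose that the needle family is $(k,\lambda)$-hidden with $\lambda\le t^{-Ck}$. Then every $\ell$-pass algorithm with space $s$ and advantage at least $1/4$ satisfies
\[
p^{k+1}\, t\,\big(C\ell s\log^C t\big)^k\ \ge\ 1 .
\]
\end{theorem}

Thus a statistical lower bound against $k$ clean samples becomes, after dilution, a sample-space tradeoff of degree $k$. The case $k=1$ is the theorem of Lovett and Zhang, with a larger power of the logarithm. The bound is attained by every family of order $k$. We use $\tilde\Theta$ and $\tilde\Omega$ to hide powers of $\log t$ and constants that depend on the fixed parameters.

\begin{theorem}[Tight tradeoff]
\label{thm:tight}
Fix $k$ and $\ell$, and let $C$ be a large enough absolute constant. Suppose that the needle family has order $k$ with error at most $t^{-Ck}$, that $|\Omega|\le t^{O(1)}$, and that $pt\ge40(k+1)$. Then the least space with which an $\ell$-pass algorithm has advantage at least $1/4$ is
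\[
\tilde\Theta\Big(1+\big(p^{k+1}t\big)^{-1/k}\Big).
\]
The upper bound uses one pass.
\end{theorem}

\subsection{Application: detecting a rich curve}

A heavy hitter is a value shared by many entries of a stream. Its geometric analogue is a curve that passes through many entries. In the \emph{$(k,f)$-rich curve problem}, the input is a stream of $t$ points of $\Fq^2$, and a \emph{curve} is the graph of a polynomial of degree less than $k$. With probability at least $2/3$, the algorithm must accept if some curve contains $f$ entries of the stream, and reject if no curve contains $k+1$ entries. This is a decision version of polynomial reconstruction. For $k=2$ it is the problem of detecting a line among outliers.

\begin{theorem}[Rich curves]
\label{thm:curves}
Fix $k\ge1$. Let $k+1\le f\le t$ and $q\ge t^{Ck}$, where $C$ is a large enough absolute constant.
\begin{enumerate}
\item The $(k,f)$-rich curve problem can be solved in one pass, in adversarial order, with space $O\big((t/f^{1+1/k}+\log t)\log q\big)$.
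\item Every $\ell$-pass algorithm for it satisfies $\ell s=\tilde\Omega\big(t/f^{1+1/k}\big)$, even if the stream is randomly ordered.
\end{enumerate}
\end{theorem}

For $k=1$ this is the familiar bound $t/f^2$ for heavy hitters. For lines it is $t/f^{3/2}$. For example, a value repeated $\sqrt t$ times among distinct values can be detected in polylogarithmic space, whereas a line through $\sqrt t$ points needs space about $t^{1/4}$. The algorithm is a streaming form of RANSAC \cite{FB}: it stores random points and tests the curves that they span. We are not aware of an earlier proof of the lower bound for any $k\ge2$, even in adversarial order.

\subsection{Proof approach}

Lovett and Zhang cut the stream into about $pt$ intervals with one needle each. They give each interval to a player, who writes the memory state on a blackboard. This reduction cannot see the order of a family. If each player writes $a$ samples, then the blackboard collects about $p^2at$ needles, and $k+1$ of them solve the problem. So the resulting game is easy once $p^2at\gg k$.

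A streaming algorithm is weaker than such a protocol because it forgets. In the range of Theorem~\ref{thm:main}, it may store a polynomial number of needles over its lifetime. What it should be unable to do is hold $k$ of them at the moment when another one arrives. At a typical moment this has probability about $(ps)^k$, and there are about $pt$ arrivals. This suggests the bound $pt\cdot(ps)^k$.

There are two obstacles to making this precise. First, we need to say which samples an arbitrary multi-pass algorithm ``holds''. Second, the needles held at different times jointly determine the secret, so we cannot condition on all of them. We address these in turn.

\subsection{Cell systems}

We arrange the positions of the stream in a binary tree of intervals. For each interval, and each choice of the memory states at its two ends, we partition the consistent inputs into \emph{cells}. In a typical cell, $O(\ell s+\log t)$ samples are fixed. The others are \emph{spread}, meaning that no set of them takes any value much more often than it does under $\mu$. The fixed samples are the ones that the algorithm holds at this scale.

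Partitions of this type are standard in lifting theorems \cite{GPW}. However, the usual construction imposes constraints that involve both halves of an interval, and then one cannot recurse. We build the cells from the leaves up, and let a cell fix only samples that its children fix. As a result, every cell is a disjoint union of products of cells of its two halves. The spread parameter grows only additively with the height of the tree.

\subsection{Simulating the planted model with $k-1$ needles at a time}

We then explore the tree from the root, revealing the cells of the input. Along each branch we keep the first $k-1$ needles that become fixed, and we tilt the null process by their likelihood under $\theta$. A branch stops when its kept needles and its unfixed needles number at most $k$ in total.

For a hidden family, a bounded function of $k-1$ needles is nearly uncorrelated with $\theta$. It follows that each branch of the tilted process is distributed almost as in the null model. On the other hand, the divergence of the tilted process from the planted model is a sum of local terms. Up to negligible errors, a term below the root is nonzero only when $k+1$ needles meet at a node. We bound these terms by counting fixed samples and by a level-$d$ inequality \cite{KLM}. Their total is $pt\cdot(p\ell s)^k$, up to logarithmic factors.

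\subsection{Related works}

The closest works are \cite{LZ} and \cite{BGL}, which treat the classical needle. Garg et al.\ \cite{GHPS} prove multi-pass bounds for other planted problems, such as planted biclique. These bounds are on the product of space and samples, or otherwise linear in the space. Superlinear tradeoffs are known in one pass for specific cryptographic problems \cite{GKR,DTZ}.

Another line of work starts with Raz \cite{Raz}. It shows that learning needs exponentially many samples when the memory is below a threshold. It has been extended to noisy samples \cite{GKLR} and to several passes \cite{LTWY,Parity}. Our focus is the polynomial regime, where the question is the exact exponent.

Bounded independence plus noise is known to fool one-pass algorithms \cite{HLV,FK}. The error bounds there grow exponentially with the space, so they give nothing when $k$ is constant and $s$ is polynomial in $t$.

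Our proof borrows several ideas. The greedy step in the construction of cells is the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}. Fei, Minzer and Wang \cite{FMW} combined such decompositions with global hypercontractivity to prove multi-pass bounds for Max-Cut. Running all passes side by side is a standard device. So is making each needle active only with probability $1/2$; see \cite{KPW,BGL}.

\paragraph{Paper organization.}
Section~\ref{sec:cells} constructs cell systems. Section~\ref{sec:hidden} proves two properties of hidden families. Section~\ref{sec:lower} combines them to prove Theorem~\ref{thm:main}. Section~\ref{sec:apps} gives the matching algorithm and proves Theorems~\ref{thm:tight} and~\ref{thm:curves}. Section~\ref{sec:open} lists open problems.

\section{Cell systems}
\label{sec:cells}

\paragraph{Notations.}
We write $\log$ for the base-two logarithm and $\ln$ for the natural one. We use $\mu$ also for its product measures, and densities and norms are taken with respect to them. We write $\mu|Z$ for $\mu$ conditioned on $Z$, and $x_A$ for the restriction of $x$ to the positions in $A$. Set
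\[
L=\lceil\log t\rceil+1,\qquad r=2L.
\]
Fix a binary tree of intervals with root $[t]$, in which every interval of length at least two is split as evenly as possible. It has at most $L$ levels and fewer than $t$ internal nodes.

\paragraph{Algorithms.}
An algorithm has a state in $\bits^s$, where $s\ge1$, and reads the same stream in the same order in each pass. Its updates are arbitrary functions of the state, the sample, the position, the pass and a free random string. Its output is a function of the last state and the random string. For lower bounds on the advantage we may fix the random string, so we consider deterministic algorithms.

\subsection{Cells}

\begin{definition}[Cell]
A \emph{cell} on an interval $I$ is a nonempty set $Z\subseteq\Omega^I$, together with a set $F(Z)\subseteq I$ of \emph{fixed} positions on which all strings of $Z$ agree. The positions in $V(Z)=I\setminus F(Z)$ are \emph{free}. Let $\bar Z$ be the projection of $Z$ to $V(Z)$. The \emph{cost} of the cell is
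\[
\Delta(Z)=\max\big\{|F(Z)|,\ \log(1/\mu(\bar Z))\big\}.
\]
The cell is \emph{$\kappa$-spread} if for every nonempty $A\subseteq V(Z)$ and every $y\in\Omega^A$,
\[
\Pr_{x\sim\mu|Z}[x_A=y]\le\kappa^{|A|}\mu(y).
\]
\end{definition}

\begin{definition}[Cell system]
A \emph{cell system} assigns to each node of the tree a list of cells on it, possibly with repetitions, such that:
\begin{enumerate}
\item The cells on the root partition $\Omega^t$.
\item Every cell $Z$ on an internal node comes with a partition into \emph{pieces}. Each piece is a product $Z'\times Z''$ of listed cells on the two children, with $F(Z)\subseteq F(Z')\cup F(Z'')$.
\end{enumerate}
\end{definition}

A stream $x\in\Omega^t$ determines a cell $Z_I(x)$ on every node $I$. We start with the root cell that contains $x$, and repeatedly pass to the piece that contains $x_I$. Let $\Delta(x)=\max_I\Delta(Z_I(x))$.

\begin{lemma}
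\label{lem:cells}
Every deterministic $\ell$-pass algorithm with space $s$ has a cell system such that:
\begin{enumerate}
\item The output of the algorithm is constant on each root cell.
\item Every cell is $r$-spread.
\item For every $v\ge0$, $\Pr_{x\sim\mu}[\Delta(x)\ge2\ell s+L+v]\le2^{-v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a node $I$ and $c,c'\in(\bits^s)^\ell$, let $R_I(c,c')$ be the set of $x\in\Omega^I$ such that, for each $i\in[\ell]$, if pass $i$ enters $I$ in state $c_i$ and reads $x$, then it leaves in state $c_i'$. If $I$ has children $I',I''$, then
\begin{equation}
\label{eq:rect}
R_I(c,c')=\bigsqcup_{b}R_{I'}(c,b)\times R_{I''}(b,c').
\end{equation}
Call $(c,c')$ \emph{closed} if $c_1$ is the initial state and $c_{i+1}=c_i'$ for all $i<\ell$. By induction on the pass, every stream lies in $R_{[t]}(c,c')$ for exactly one closed pair, namely the pair given by the actual run. This pair determines the output.

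We partition every set $R_I(c,c')$ into cells, starting at the leaves. At the root we list only the cells of closed pairs, which gives the first item. At a leaf, the cells are singletons and the position is fixed.

Let $I$ be an internal node. By \eqref{eq:rect}, the cells of the children partition $R_I(c,c')$ into products $Z'\times Z''$. Say that such a product \emph{matches} $(A,a)$, where $a\in\Omega^A$, if $A\subseteq F(Z')\cup F(Z'')$ and its strings equal $a$ on $A$. We group the products greedily. Let $Y$ be the union of the products not yet used, and let $Y(A,a)$ be the union of those among them that match $(A,a)$. While $Y\ne\emptyset$, choose $(A,a)$ with $|A|$ as large as possible subject to
\begin{equation}
\label{eq:greedy}
\mu(Y(A,a))\ \ge\ 2^{|A|}\mu(a)\,\mu(Y).
\end{equation}
The empty set qualifies, so a choice exists. Create the cell $Z=Y(A,a)$ with $F(Z)=A$, let its pieces be the products that it contains, and remove it from $Y$.

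\emph{Spread.} We show that the cells on a node of height $h$ are $2h$-spread. This is vacuous at a leaf. Let $Z$ be created as above, and let $x\sim\mu|Z$. For $B\subseteq V(Z)$ and $y\in\Omega^B$,
\[
\Pr[\text{the piece of $x$ matches }(B,y)]=\frac{\mu\big(Y(A\cup B,(a,y))\big)}{\mu(Y(A,a))}\le2^{|B|}\mu(y).
\]
This is trivial for $B=\emptyset$, and otherwise it follows from \eqref{eq:greedy} and the maximality of $|A|$. Now let $W\subseteq V(Z)$ and $y\in\Omega^W$. Split the event $x_W=y$ according to the set $B\subseteq W$ of positions that are fixed in the piece of $x$. Given the piece, the two halves of $x$ are independent, and their cells are $(2h-2)$-spread. Hence
\[
\Pr[x_W=y]\le\sum_{B\subseteq W}2^{|B|}\mu(y_B)\cdot(2h-2)^{|W\setminus B|}\mu(y_{W\setminus B})=(2h)^{|W|}\mu(y).
\]

\emph{Cost.} By \eqref{eq:greedy}, $1\ge\mu(\bar Z)=\mu(Z)/\mu(a)\ge2^{|A|}\mu(Y)$. Therefore $\Delta(Z)\le\log(1/\mu(Y))$. So a cell of cost at least $D$ is created only after $\mu(Y)$ has dropped to $2^{-D}$ or less. For each $(I,c,c')$, the union of these cells has measure at most $2^{-D}$. Leaf cells have cost $1$. A union bound over the internal nodes and the pairs $(c,c')$ gives $\Pr[\Delta(x)\ge D]\le t\,2^{2\ell s-D}$ for $D>1$. The third item follows.
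\end{proof}

\subsection{Interactions among free samples}

Let $\rho$ be a function on $\Omega^V$. For $B\subseteq V$, let $\rho_B$ be its average under $\mu$ over the coordinates outside $B$. The Efron--Stein components of $\rho$ are
\[
\rho^{=A}=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\rho_B .
\]
Note that $\rho^{=A}$ is determined by $\rho_A$. We use the following inequality of Keller, Lifshitz and Marcus.

\begin{theorem}[{\cite[Theorem 1.5]{KLM}}]
\label{thm:klm}
There is an absolute constant $C$ such that the following holds. Let $(\Omega,\mu)$ be a finite probability space, and let $\chi:\Omega^n\to\bits$ have mean $\alpha>0$. Let $\kappa>1$ and $1\le u\le\frac14\log(1/\alpha)$. Suppose that $\E[\chi\mid x_A=y]\le\kappa^{|A|}\alpha$ for all $|A|\le u$ and all $y\in\Omega^A$. Then
\[
\sum_{|A|=u}\|\chi^{=A}\|_2^2\le\alpha^2\left(\frac{C\kappa^2\log(1/\alpha)}{u}\right)^u .
\]
\end{theorem}

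For a cell $Z$, let $\rho_Z=\mathbf 1_{\bar Z}/\mu(\bar Z)$ be the density of its free samples.

\begin{lemma}
\label{lem:level}
There is an absolute constant $C_0$ such that every $r$-spread cell $Z$ satisfies, for all $u\ge1$,
\[
\sum_{A\subseteq V(Z),\,|A|=u}\|\rho_Z^{=A}\|_2^2\le\frac{\big(C_0r^2(\Delta(Z)+u)\big)^u}{u!}.
\]
\end{lemma}

\begin{proof}
We only need to remove the restriction on $u$ in Theorem~\ref{thm:klm}. Attach an independent fair bit to each coordinate, and add $6u$ new coordinates. Let $\chi$ indicate that the original samples lie in $\bar Z$ and that the bits of the new coordinates are all zero. Its mean is $\alpha=2^{-6u}\mu(\bar Z)$, so the restriction on $u$ holds. The other hypothesis holds with $\kappa=r$, since $r\ge2$. Finally, $\chi^{=A}/\alpha=\rho_Z^{=A}$ for $A\subseteq V(Z)$, and $u^u\ge u!$.
\end{proof}

\section{Hidden families}
\label{sec:hidden}

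Fix a $(k,\lambda)$-hidden family. Let $g_\theta$ be the density of $D_\theta$. For a tuple $y$ of samples, put
\[
g_\theta(y)=\prod_ig_\theta(y_i),\qquad m(y)=\E_\theta[g_\theta(y)].
\]
Thus $m$ is the joint density of a tuple of needles, and $\E_{y\sim\mu^k}|m(y)-1|\le2\lambda$. For a tuple $z$ and a function $\Phi$ of the secret, write
\[
\E^z[\Phi]=\E_\theta[g_\theta(z)\Phi(\theta)].
\]
This is the posterior expectation given the needles $z$, except that its total mass is $m(z)$.

\subsection{Functions of $k-1$ needles}

For $z\in\Omega^j$ with $0\le j\le k-1$, define
\[
e(z)=\E_{y\sim\mu^{k-j}}|m(z,y)-1|+\max_{\varphi:\Omega^{k-1-j}\to[0,1]}\E^z\Big|\E_{y\sim\mu^{k-1-j}}\big[\varphi(y)(g_\theta(y)-1)\big]\Big|.
\]
This quantity controls shorter tuples as well. By averaging over extra coordinates in the first term, and ignoring them in the second, we get
\begin{align}
\E_{y\sim\mu^i}|m(z,y)-1|&\le e(z)&&\text{for }0\le i\le k-j,\label{eq:e1}\\
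\E^z\Big|\E_{y\sim\mu^i}\big[\varphi(y)(g_\theta(y)-1)\big]\Big|&\le Me(z)&&\text{for }0\le i\le k-1-j,\ \ \varphi:\Omega^i\to[0,M].\label{eq:e2}
\end{align}

\begin{lemma}
\label{lem:mixing}
For every $0\le j\le k-1$ we have $\E_{z\sim\mu^j}[e(z)]\le2k\sqrt\lambda$.
\end{lemma}

\begin{proof}
We may assume $\lambda\le1$. The first term of $e(z)$ has mean at most $2\lambda\le2\sqrt\lambda$.

For the second term, choose a maximizer for each $z$, and combine these into one function $\varphi:\Omega^{k-1}\to[0,1]$. Let $\varphi_i$ be the average of $\varphi$ under $\mu$ over all but the first $i$ coordinates, and let $\psi_i=\varphi_i-\varphi_{i-1}$. Draw $\theta$, and then independent needles $X_1,\dots,X_k\sim D_\theta$. The mean of the second term is
\[
\E\Big|\E[\varphi(X_{\le k-1})\mid\theta,X_{\le j}]-\varphi_j(X_{\le j})\Big|
\ \le\ \sum_{i=j+1}^{k-1}\E\Big|\E[\psi_i(X_{\le i})\mid\theta,X_{<i}]\Big|.
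\]
Given $\theta$ and $X_{<i}$, the needles $X_i$ and $X_{i+1}$ are independent and identically distributed. By Cauchy--Schwarz, the square of the $i$-th summand is therefore at most
\[
\E\big[\psi_i(X_{<i},X_i)\,\psi_i(X_{<i},X_{i+1})\big].
\]
This is the expectation of a $[-1,1]$-valued function of $i+1\le k$ needles. The function has mean zero under $\mu^{i+1}$, so the expectation is at most $2\lambda$. The sum is thus at most $(k-1)\sqrt{2\lambda}$.
\end{proof}

\subsection{Functions of $k$ needles}

Inequality \eqref{eq:e2} does not extend to $k$ needles, since two points on a line determine it. The next lemma handles this last case. It shows that the loss in log-likelihood is \emph{quadratic} in the top Efron--Stein component. This is what gives the exact exponent in Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:last}
Assume that $g_\theta\ge1/2$ on $\Omega$ for all $\theta$. Let $z\in\Omega^j$ and $1\le u\le k-j$. Let $\rho:\Omega^u\to[0,M]$ be a probability density, and set $d(\theta)=\E_{y\sim\mu^u}[\rho(y)g_\theta(y)]$. Then
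\[
\E^z[-\ln d]\ \le\ \one{j+u=k}\cdot2^{k+1}\|\rho^{=[u]}\|_2^2+5\cdot8^kM^2e(z).
\]
\end{lemma}

\begin{proof}
Note that $M\ge1$. Since $d\ge2^{-k}$,
\begin{equation}
\label{eq:log}
-\ln d\le\frac1d-1\le(1-d)+2^k(d-1)^2 .
\end{equation}
By \eqref{eq:e1}, the linear term satisfies
\[
\E^z[1-d]=(m(z)-1)-\E_y\big[\rho(y)(m(z,y)-1)\big]\le(1+M)e(z).
\]

For $B\subseteq[u]$, let $d_B(\theta)=\E_y[\rho_B(y)g_\theta(y)]$, which lies in $[0,M]$. If $j+|B|\le k-1$, then \eqref{eq:e2} gives
\begin{equation}
\label{eq:dB}
\E^z[(d_B-1)^2]\le M\,\E^z|d_B-1|\le M^2e(z).
\end{equation}
Taking $B=[u]$ proves the lemma when $j+u<k$.

Suppose that $j+u=k$, and let $\psi(\theta)=\E_y[\rho^{=[u]}(y)g_\theta(y)]$. The signs in the definition of $\rho^{=[u]}$ sum to zero, so $\psi=\sum_{B\subseteq[u]}(-1)^{u-|B|}(d_B-1)$. The term $B=[u]$ is $d-1$, and \eqref{eq:dB} applies to all the other terms. Hence
\[
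\E^z[(d-1)^2]\le2\,\E^z[\psi^2]+2\cdot4^kM^2e(z).
\]
Next, $g_\theta$ is a probability density and $|\rho^{=[u]}|\le2^kM$. By Jensen's inequality and \eqref{eq:e1},
\[
\E^z[\psi^2]\le\E_y\big[\rho^{=[u]}(y)^2\,m(z,y)\big]\le\|\rho^{=[u]}\|_2^2+4^kM^2e(z).
\]
Substituting these bounds in \eqref{eq:log} completes the proof.
\end{proof}

\section{Lower bound for higher-order needles}
\label{sec:lower}

In this section we prove the following bound on the advantage, and deduce Theorem~\ref{thm:main} from it.

\begin{theorem}
\label{thm:adv}
There is an absolute constant $C$ such that, for every $(k,\lambda)$-hidden family, the advantage of every $\ell$-pass algorithm with space $s$ satisfies
\[
\adv^2\le(1+pt)\left(\frac{Cp\,(\ell s+k)\log^Ct}{k}\right)^k+t^{Ck}\sqrt\lambda .
\]
\end{theorem}

The bound is trivial for $p>1/2$. Otherwise, replace $D_\theta$ by $(D_\theta+\mu)/2$ and $p$ by $2p$. This does not change the planted model. The new family is still $(k,\lambda)$-hidden, because $k$ new needles are obtained from $k$ old ones by resampling a random subset from $\mu$. So we assume from now on that
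\[
g_\theta\ge1/2\quad\text{on }\Omega .
\]

Fix a deterministic algorithm and its cell system from Lemma~\ref{lem:cells}. We write $\err$ for any quantity whose absolute value is at most $t^{O(k)}\sqrt\lambda$, with an absolute implied constant. Since $t\ge2$, factors such as $8^k$, $r^k$ and the number of nodes can be absorbed in $\err$.

\subsection{Exploring the tree}

We first fix the set $S\subseteq[t]$ of needle positions. Let $\adv(S)$ be the advantage of the algorithm when the needles occupy exactly these positions.

Add a node $\top$ above the root, with the root as its only child. Its cell is $\Omega^t$, with no fixed positions, and its pieces are the root cells. This cell is $r$-spread too.

Given a stream $x$, we explore the tree starting at $\top$. Every visited node $I$ has its cell $Z_I=Z_I(x)$, a set $A_I=S\cap V(Z_I)$ of \emph{free} needles, and a set $H_I\subseteq S$ of at most $k-1$ \emph{held} needles. We start with $H_\top=\emptyset$ and proceed as follows.
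\begin{enumerate}
\item If $I\ne\top$ and $|H_I|+|A_I|\le k$, then $I$ is \emph{final}, and its descendants are not visited.
\item Otherwise $I$ is \emph{expanded}. It is not a leaf, since leaf cells have no free positions. Reveal the piece of $Z_I$ that contains the input. Let $N_I$ be the set of positions in $A_I$ that are fixed in this piece.
\item Let $K_I$ consist of the first $\min\{|N_I|,\,k-1-|H_I|\}$ positions of $N_I$. These needles are \emph{kept}, and those in $N_I\setminus K_I$ are \emph{dropped}. Visit each child $J$ of $I$, with $H_J=H_I\cup K_I$.
\end{enumerate}
A held needle either lies outside $I$ or is fixed in $Z_I$, so $H_I\cap A_I=\emptyset$. Call a final node \emph{full} if $|H_I|+|A_I|=k$, and define
\[
\loss(S,x)=\sum_{I\text{ expanded}}|N_I\setminus K_I|\ +\ 2^{k+1}\sum_{I\text{ full}}\big\|\rho_{Z_I}^{=A_I}\big\|_2^2 .
\]

\begin{lemma}
\label{lem:fixed}
For every $S\subseteq[t]$ we have $\adv(S)^2\le\E_{x\sim\mu}[\loss(S,x)]+\err$.
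\end{lemma}

\subsection{The tilted process}

This subsection proves Lemma~\ref{lem:fixed}. The \emph{transcript} $\tau$ is the list of revealed pieces. Let $P_0$ be its law in the null model. Let $P_\theta$ be its law when the secret is $\theta$ and the needles are at $S$.

The final intervals partition $[t]$, and the set of streams with transcript $\tau$ is the product of the final cells. The sets $N_I$ of the expanded nodes and the sets $A_I$ of the final nodes partition $S$. Therefore
\begin{equation}
\label{eq:P}
P_\theta(\tau)=P_0(\tau)\prod_{I\text{ expanded}}g_\theta(x_{N_I})\prod_{I\text{ final}}d_I(\theta),
\qquad d_I(\theta)=\E_{x\sim\mu|Z_I}[g_\theta(x_{A_I})].
\end{equation}
The values $x_{N_I}$ here are determined by $\tau$.

Under $P_0$, each expanded node chooses a piece of its cell with probability proportional to the measure of the piece. Define the \emph{tilted process} $Q_\theta$ in the same way, but with the measure of each piece multiplied by $g_\theta(x_{K_I})$. Both $K_I$ and $x_{K_I}$ are determined by the piece and the earlier choices. The normalizing factor at $I$ is
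\[
w_I(\theta)=\E_{x\sim\mu|Z_I}[g_\theta(x_{K_I})],
\]
and so
\begin{equation}
\label{eq:Q}
Q_\theta(\tau)=P_0(\tau)\prod_{I\text{ expanded}}\frac{g_\theta(x_{K_I})}{w_I(\theta)} .
\end{equation}
Let $P$ and $Q$ be the corresponding laws of $(\theta,\tau)$, where $\theta$ is drawn from its prior $\pi$.

The \emph{history} of a visited node $I$ is the list of pieces revealed at its proper ancestors. It determines $Z_I$, $A_I$, $H_I$ and $x_{H_I}$. It also determines whether $I$ is expanded or final, and the function $w_I$ or $d_I$. We compare two measures on pairs $(\theta,\omega)$, where $\omega$ is a history that reaches $I$:
\[
q_I(\theta,\omega)=\pi(\theta)\,Q_\theta(\omega),\qquad
\nu_I(\theta,\omega)=\pi(\theta)\,P_0(\omega)\,g_\theta(x_{H_I}).
\]
The second measure is easy to use, because
\begin{equation}
\label{eq:nu}
\int\Phi\,d\nu_I=\E_{x\sim\mu}\Big[\one{I\text{ is visited}}\cdot\E^{x_{H_I}}[\Phi]\Big].
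\end{equation}
Moreover, $[t]$ has at most $t^k$ subsets of size at most $k-1$. So Lemma~\ref{lem:mixing} gives
\begin{equation}
\label{eq:select}
\E_{x\sim\mu}\big[\one{I\text{ is visited}}\,e(x_{H_I})\big]\le\sum_{|H|\le k-1}\E_{x\sim\mu}[e(x_H)]=\err .
\end{equation}

\begin{claim}
\label{claim:w}
At an expanded node, $2^{-k}\le w_I\le(tr)^k$. Moreover, for every node $I$,
\[
\int\one{I\text{ is expanded}}\,|w_I-1|\,d\nu_I=\err .
\]
\end{claim}

\begin{proof}
Fix a history for which $I$ is expanded. For $K\subseteq A_I$ with $|K|\le k-1-|H_I|$, let
\[
\varphi_K(y)=\Pr_{x\sim\mu|Z_I}[K_I=K,\ x_K=y]\,\big/\,\mu(y).
\]
Since $Z_I$ is $r$-spread, $0\le\varphi_K\le r^k$. We have $w_I(\theta)=\sum_K\E_y[\varphi_K(y)g_\theta(y)]$ and $\sum_K\E_y[\varphi_K(y)]=1$. This gives the two bounds on $w_I$. By \eqref{eq:e2}, it also gives $\E^{x_{H_I}}|w_I-1|\le(tr)^ke(x_{H_I})$. Now apply \eqref{eq:nu} and \eqref{eq:select}.
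\end{proof}

\begin{claim}
\label{claim:branch}
For every node $I$ we have $\|q_I-\nu_I\|_1=\err$.
\end{claim}

\begin{proof}
We have $q_\top=\nu_\top$. Let $J$ be a child of $I$, and restrict $q_I$ and $\nu_I$ to the histories for which $I$ is expanded. One step of the tilted process is a stochastic kernel. It maps $q_I$ to $q_J$. It also maps $w_I\nu_I$ to $\nu_J$, because $g_\theta(x_{H_J})=g_\theta(x_{H_I})g_\theta(x_{K_I})$. Stochastic kernels do not increase the $\ell_1$ norm, so
\[
\|q_J-\nu_J\|_1\le\|q_I-\nu_I\|_1+\int\one{I\text{ is expanded}}\,|w_I-1|\,d\nu_I .
\]
Sum along the path from $\top$ and use Claim~\ref{claim:w}.
\end{proof}

In particular, let $\Phi$ be a function of the history of $I$ alone, with values in $[0,t]$, and set it to zero when $I$ is not visited. By \eqref{eq:e1}, $|m(z)-1|\le e(z)$. Claim~\ref{claim:branch}, \eqref{eq:nu} and \eqref{eq:select} then give
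\begin{equation}
\label{eq:null}
\E_Q[\Phi]=\E_{P_0}[\Phi]+\err .
\end{equation}
Thus each single branch of the tilted process looks like a branch of the null process. We now show that the whole tilted process is close to the planted one.

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
By \eqref{eq:P}, \eqref{eq:Q} and $g_\theta\ge1/2$,
\[
\KL(Q\,\|\,P)\le\E_Q\Big[\sum_{I\text{ expanded}}\big(|N_I\setminus K_I|-\ln w_I\big)-\sum_{I\text{ final}}\ln d_I\Big].
\]
We bound the terms of each node $I$ separately.

The number $|N_I\setminus K_I|$ is a function of the history of a child of $I$. By \eqref{eq:null}, its expectation under $Q$ equals its expectation under $P_0$, up to $\err$.

The other two terms are functions of $\theta$ and the history of $I$. They are bounded in absolute value by $t^{O(k)}$, by Claim~\ref{claim:w} and because $2^{-k}\le d_I\le r^k$. By Claim~\ref{claim:branch}, we may integrate them against $\nu_I$ in place of $q_I$, at a cost of $\err$. Since $-\ln w_I\le2^k|w_I-1|$, Claim~\ref{claim:w} shows that the first of them contributes at most $\err$.

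Consider a final node. If $A_I=\emptyset$ then $d_I=1$. Otherwise, apply Lemma~\ref{lem:last} with $z=x_{H_I}$, with $\rho$ the marginal of $\rho_{Z_I}$ on $A_I$, and with $M=r^k$. By \eqref{eq:nu} and \eqref{eq:select},
\[
\int\one{I\text{ is final}}\,(-\ln d_I)\,d\nu_I\le2^{k+1}\,\E_{x\sim\mu}\Big[\one{I\text{ is full}}\,\big\|\rho_{Z_I}^{=A_I}\big\|_2^2\Big]+\err .
\]
Summing over the nodes gives $\KL(Q\,\|\,P)\le\E_x[\loss(S,x)]+\err$.

The output of the algorithm is a function of the history of the root. By \eqref{eq:null}, its acceptance probabilities under $Q$ and $P_0$ differ by some $\beta\in[0,1]$ with $\beta=\err$. By Pinsker's inequality,
\[
\adv(S)^2\le\Big(\sqrt{\KL(Q\,\|\,P)/2}+\beta\Big)^2\le\KL(Q\,\|\,P)+2\beta . \qedhere
\]
\end{proof}

\subsection{Averaging over the needle positions}

Now let $S$ contain each position independently with probability $p$. The cells $Z_I(x)$ do not depend on $S$. This lets us bound the loss by counting.

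\begin{lemma}
\label{lem:count}
There is an absolute constant $C_1$ such that for every stream $x$,
\[
\E_S[\loss(S,x)]\le4L(1+pt)\left(\frac{C_1pL^2(\Delta(x)+k)}{k}\right)^k .
\]
\end{lemma}

\begin{proof}
Let $J\ne\top$ be a node, and let $I$ be its parent. Let $G_J$ be the union of the sets $F(Z_{J'}(x))$ over all children $J'$ of proper ancestors of $J$. This set does not depend on $S$, and $|G_J|\le2L\Delta(x)$. Whenever $I$ is expanded,
\[
H_J\subseteq H_I\cup N_I\subseteq G_J .
\]
Set $b_J=1$ if $J$ is the root, and $b_J=p|I|$ otherwise. Then $\sum_Jb_J\le1+2ptL\le2L(1+pt)$.

We use the following observation twice. For every fixed set $B$ of $k$ positions,
\begin{equation}
\label{eq:extra}
\Pr_S\big[I\text{ is expanded and }H_I\subseteq B\subseteq H_I\cup A_I\big]\le p^kb_J .
\end{equation}
Indeed, the event implies $B\subseteq S$. If $I\ne\top$, it also implies $|H_I\cup A_I|>k$. In that case $A_I\setminus B$ is nonempty, so $S$ contains a position of $I\setminus B$ as well.

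\emph{Dropped needles.} Each needle $i$ dropped at $I$ gives a different $k$-set $B=H_I\cup K_I\cup\{i\}\subseteq G_J$ for which the event in \eqref{eq:extra} holds. So the expected number of needles dropped at $I$ is at most $p^kb_J\binom{|G_J|}{k}$.

\emph{Full nodes.} If $J$ is full, then $A_J\ne\emptyset$, and the event in \eqref{eq:extra} holds for $B=H_J\cup A_J$. Summing over the possible values of $H_J\subseteq G_J$ and $A_J\subseteq V(Z_J)$, we get
\[
\E_S\Big[\one{J\text{ is full}}\,\big\|\rho_{Z_J}^{=A_J}\big\|_2^2\Big]\le p^kb_J\sum_{u=1}^k\binom{|G_J|}{k-u}\sum_{|A|=u}\|\rho_{Z_J}^{=A}\|_2^2 .
\]

Let $\Gamma=\max\{2L\Delta(x),\ C_0r^2(\Delta(x)+k)\}$. By Lemma~\ref{lem:level}, the two bounds together contribute at most
\[
2^{k+1}p^kb_J\sum_{u=0}^k\frac{\Gamma^k}{(k-u)!\,u!}=2b_J\,\frac{(4p\Gamma)^k}{k!}
\]
to the expected loss. Sum over $J$, and use $k!\ge(k/3)^k$ and $\Gamma=O(L^2(\Delta(x)+k))$.
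\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
The planted model is a mixture over $S$, so $\adv^2\le\E_S[\adv(S)^2]$. By Lemmas~\ref{lem:fixed} and~\ref{lem:count},
\[
\adv^2\le4L(1+pt)\left(\frac{C_1pL^2}{k}\right)^k\E_{x\sim\mu}\big[(\Delta(x)+k)^k\big]+\err .
\]
By Lemma~\ref{lem:cells}, $\Delta(x)\le2\ell s+L+\xi$ for a random variable $\xi\ge0$ with $\Pr[\xi\ge v]\le2^{-v}$. Thus $\E[\xi^k]\le k!/(\ln2)^k\le(2k)^k$. By Minkowski's inequality,
\[
\E\big[(\Delta(x)+k)^k\big]\le(2\ell s+L+3k)^k\le\big(3L(\ell s+k)\big)^k .
\]
The theorem follows, since $L=O(\log t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The advantage is at most the probability that the stream contains a needle. So $pt\ge1/4$, and hence $1+pt\le5pt$. If the constant in the assumption on $\lambda$ is large enough, the last term in Theorem~\ref{thm:adv} is at most $1/32$. Also $(\ell s+k)/k\le2\ell s$. Therefore $1/32\le5pt\,(2Cp\,\ell s\log^Ct)^k$, which is the claim with a larger constant.
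\end{proof}

\section{A matching algorithm and applications}
\label{sec:apps}

One algorithm gives both upper bounds. It stores random samples for a limited time.

\begin{lemma}
\label{lem:alg}
Fix $k$. Let $T\subseteq\Omega^{k+1}$ and $k+1\le f\le t$. There is a randomized one-pass algorithm with space $O\big((t/f^{1+1/k}+\log t)\log(t|\Omega|)\big)$ such that:
\begin{enumerate}
\item It rejects every stream that has no subsequence in $T$.
\item It accepts with probability at least $0.9$ every stream that has $f$ positions all of whose subsequences of length $k+1$ lie in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\lfloor f/(k+1)\rfloor$, $w=\lceil2t/n\rceil$ and $\sigma=\min\{1,(6/n)^{1/k}\}$. Store each sample with its position, independently with probability $\sigma$, and erase it after $w$ steps. Accept if $k$ stored samples followed by the current sample form a tuple in $T$. Stop and reject if more than $6\sigma w+\log(20t)$ samples are ever stored at once. By the Chernoff bound and a union bound, this happens with probability at most $1/20$. The space bound follows from $\sigma w=O(t/f^{1+1/k})$, and the first item is clear.

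For the second item, form $n$ disjoint groups of $k+1$ consecutive special positions. The intervals spanned by the groups are disjoint, so at least $n/2$ of them have length at most $w$. Unless it has stopped, the algorithm accepts if it stores the first $k$ samples of one such group. This is certain if $\sigma=1$. Otherwise it fails with probability at most $(1-\sigma^k)^{n/2}\le\exp(-3)<1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The lower bound is Theorem~\ref{thm:main}. For the upper bound, let $\lambda$ be the error of the family. There is a set $T\subseteq\Omega^{k+1}$ with $\mu(T)\le\lambda$ that contains a tuple of $k+1$ needles with probability at least $1-\lambda$. Apply Lemma~\ref{lem:alg} with $f=\lfloor pt/2\rfloor$, and note that $t/f^{1+1/k}=O((p^{k+1}t)^{-1/k})$.

A null stream is accepted with probability at most $t^{k+1}\lambda\le0.01$. By Chebyshev's inequality, a planted stream has at least $f$ needles with probability at least $0.9$. All of their subsequences of length $k+1$ lie in $T$, except with probability $t^{k+1}\lambda$. So a planted stream is accepted with probability at least $0.8$.
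\end{proof}

We next verify the two examples from the introduction. In both, $\mu$ is uniform.

\begin{claim}
\label{claim:examples}
The following families have order $k$.
\begin{enumerate}
\item Uniform points on the graph of a uniform polynomial of degree less than $k$ over $\Fq$, with error $k^2/q$.
\item Uniform vectors in a uniform $k$-dimensional subspace of $\Fq^{k+1}$, with error $2/q$.
\end{enumerate}
\end{claim}

\begin{proof}
For polynomials, the first coordinates of $k$ needles are uniform, and they are distinct except with probability $k^2/q$. When they are distinct, the second coordinates are uniform and independent. Any $k+1$ needles lie on a curve. For $k+1$ uniform points, this has probability at most $q^k\cdot q^{-(k+1)}=1/q$.

For subspaces, both $k$ needles and $k$ uniform vectors are linearly independent except with probability $\sum_{i\ge1}q^{-i}\le2/q$. Conditioned on independence, both tuples are uniform among the independent $k$-tuples, by invariance under invertible linear maps. Any $k+1$ needles are linearly dependent. For $k+1$ uniform vectors, this has probability at most $2/q$.
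\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
For the first item, apply Lemma~\ref{lem:alg} to the set $T$ of tuples that lie on a curve.

For the second item we may assume $f\le t/40$, since otherwise the bound is a constant. Use the polynomial family with $p=40f/t$. By Chebyshev's inequality, a planted stream has at least $f$ needles with probability at least $0.97$. A null stream has $k+1$ entries on a curve with probability at most $t^{k+1}/q\le0.01$. In both models, the order of the stream is uniform given its multiset of entries. So an algorithm for randomly ordered streams has advantage at least $\frac23\cdot0.97-\frac13-0.01>\frac14$. By Claim~\ref{claim:examples} and Theorem~\ref{thm:main},
\[
\ell s=\tilde\Omega\big((p^{k+1}t)^{-1/k}\big)=\tilde\Omega\big(t/f^{1+1/k}\big). \qedhere
\]
\end{proof}

\section{Open problems}
\label{sec:open}

Our bounds leave logarithmic gaps. For the classical needle, the cost of storing a whole sample can often be avoided \cite{BGL}. We conjecture that it cannot be avoided for lines: when $q$ is large and $(p^3t)^{-1/2}$ is polynomial in $t$, one pass should need $\Omega\big((p^3t)^{-1/2}\log q\big)$ bits.

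Theorem~\ref{thm:main} depends on the passes and the space only through their product. For $k\ge2$, it leaves open whether $\ell$ passes can really save a factor of $\ell^k$ in samples when $\ell$ is polynomially large.

Finally, we assume that $k$ needles are $t^{-Ck}$-close to the background. Over small fields, or for points near a line in the real plane, fewer needles already carry a noticeable signal. It would be interesting to express the tradeoff for such families in terms of the whole sequence of distances between $\E_\theta[D_\theta^{\otimes j}]$ and $\mu^j$.

\end{document}
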